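\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{DropCompute revisited: a simpler convergence proof via sample indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background.} When workers stop computing at a deadline, the batch size of SGD is random and may depend on the samples. \citet{giladi2023} state a non-convex convergence bound for this setting. Their proof applies the optional stopping theorem twice and, once a lost factor is restored, gives twice the stated bound.\\
\textbf{Results.} We prove the bound with its stated constants, under the same hypotheses, from one elementary lemma. The lemma writes the batch size as a sum of indicators and uses only orthogonality and the Cauchy--Schwarz inequality. Our step size is given by a single formula. We also show that the stated bound can fail at the step size of the original proof.
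\end{abstract}

\section{Introduction}

Synchronous distributed training runs at the pace of its slowest worker. \textit{DropCompute} \citep{giladi2023} limits the waiting by setting a deadline and updating the model with the gradients accumulated up to that time. Its main theorem says that after $K$ samples, processed in random batches of size at most $B$, the expected squared gradient norm is at most
\[
\frac{2LB\Delta}{K}+\frac{2\sigma\sqrt{L\Delta}}{\sqrt K}.
\]
Here $L$ is the smoothness constant, $\sigma^2$ bounds the gradient variance, and $\Delta$ is the initial optimality gap.

The difficulty is that a sample can affect how many further samples fit before the deadline. The batch size is then correlated with the gradient noise, so the second moment of the update has a cross term that is absent for fixed batches. The original proof removes this term with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, and treats the noise by stopping a martingale and a quadratic supermartingale.

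In this paper, we expand the square and attach an indicator to each sample. Every term, including the cross term, then becomes a sum of fixed length that can be bounded directly.

We make two contributions:
\begin{itemize}
\item A short, self-contained proof of Theorem 4.1 of \citet{giladi2023}, for data-dependent batch sizes and with the stated constants.
\item A correction to the original argument. It loses a factor of two, and a two-step example shows that its step size cannot give the stated bound.
\end{itemize}

\section{Related Work}

The closest work is Appendix D of \citet{giladi2023}, which is the only earlier argument for this theorem that we know. We compare with it in section \ref{sec:compare}.

\textbf{Fixed batch size.} Like the original proof, ours telescopes the smoothness inequality and outputs a random iterate, following \citet{ghadimi2013}. The reciprocal of our step size is the sum of a smoothness term and a noise term, as in \citet{dekel2012}. Our example in appendix \ref{app:step} is an instance of the worst-case functions for gradient descent in \citet[Proposition 4]{abbas2022}.

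\textbf{Deadlines and delays.} \citet{ferdinand2019} analyze fixed compute times for convex problems. \citet{maranjyan2024} analyze time limits for non-convex problems, and also write the update with indicators. In these works the randomness of the batch size comes from the workers' speed rather than from the samples. \citet{dahan2026} allow data-dependent delays, for an asynchronous momentum method with bounded stochastic gradients.

\textbf{Randomly stopped sums.} The mean and variance relations \eqref{eq:wald} below are forms of Wald's identities \citep{wald1944,chow1965}, and their proof by indicators is classical. \citet{chow1966} study how a nonzero mean affects the variance of a stopped sum. Our addition is the cross-term estimate \eqref{eq:cross} and its use to obtain the stated constants. We have not seen this estimate elsewhere, although it is elementary and may be known.

\section{Counting Samples with Indicators}

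We first recall the algorithm and then put it in the form used in the proof.

\subsection{Problem setup}

Let $f:\mathbb R^d\to\mathbb R$ be the loss and $\theta_1$ a fixed initial model. Iteration $i$ uses $b_i\le B$ stochastic gradients $g_i^s$, all evaluated at $\theta_i$. \textit{DropCompute} normalizes by the maximal batch size, so its update is a fixed multiple of their sum:
\begin{equation}\label{eq:update}
\theta_{i+1}=\theta_i-\eta U_i,\qquad U_i=g_i^1+\dots+g_i^{b_i}.
\end{equation}
In the notation of \citet{giladi2023}, $f=\mathcal L(\mathcal D,\cdot)$, $B=b_{\max}$ and $U_i=\alpha_ig_i$.

We keep the two conventions of their Appendix D. Each $b_i$ is a stopping time for the samples, and the total $K=\sum_i b_i$ is a deterministic positive integer. The number of iterations may be random, and we set $b_i=0$ after the last one. Given the run, the output $\bar\theta$ equals $\theta_i$ with probability $b_i/K$.

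\subsection{Our approach}

Give each iteration $B$ slots. Let $\F_{i,s}$ be the history up to and including slot $s$ of iteration $i$, so that
\[
\F_{i,0}\subseteq\F_{i,1}\subseteq\dots\subseteq\F_{i,B}\subseteq\F_{i+1,0}.
\]
The model $\theta_i$ is $\F_{i,0}$-measurable and $g_i^s$ is $\F_{i,s}$-measurable. Put $I_i^s=\mathbf 1\{b_i\ge s\}$. The stopping-time condition says exactly that $I_i^s$ is $\F_{i,s-1}$-measurable. Define
\[
G_i=\nabla f(\theta_i),\qquad \xi_i^s=I_i^s\,(g_i^s-G_i),\qquad N_i^s=\xi_i^1+\dots+\xi_i^s,\qquad N_i^0=0 .
\]
The batch size and the update are now sums of deterministic length:
\begin{equation}\label{eq:split}
b_i=\sum_{s=1}^B I_i^s,\qquad U_i=b_iG_i+N_i^B .
\end{equation}

\section{Convergence Analysis}

We state the theorem and then compare the two proofs.

\subsection{The guarantee for \textit{DropCompute}}

\begin{assumption}\label{ass}
The loss $f$ may be non-convex and has a global minimizer $\theta^*$. For all $i$ and $s$:
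\begin{enumerate}
\item \textbf{Smoothness}: $\nabla f$ is $L$-Lipschitz.
\item \textbf{Unbiased gradients}: $\E[\xi_i^s\mid\F_{i,s-1}]=0$.
\item \textbf{Bounded variance}: $\E[\|\xi_i^s\|^2\mid\F_{i,s-1}]\le\sigma^2I_i^s$.
\end{enumerate}
\end{assumption}

Thus each sample that is drawn gives an unbiased gradient of variance at most $\sigma^2$, conditionally on the past. This is Assumption 4.1 of \citet{giladi2023}, with the conditioning that their martingale arguments use written out.

Let $\Delta=f(\theta_1)-f(\theta^*)$. If $\Delta=0$, then $\theta_1$ is stationary and $\eta=0$ gives the bound below. We therefore assume $\Delta>0$, which forces $L>0$.

\begin{theorem}[{\citealp[Theorem 4.1]{giladi2023}}]\label{thm}
Under Assumption \ref{ass}, the iteration \eqref{eq:update} with $\eta=\bigl(LB+\sigma\sqrt{LK/\Delta}\bigr)^{-1}$ satisfies
\begin{equation}\label{eq:main}
\E\|\nabla f(\bar\theta)\|^2\le\frac{2LB\Delta}{K}+\frac{2\sigma\sqrt{L\Delta}}{\sqrt K}.
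\end{equation}
\end{theorem}

The original statement leaves the step size to its proof. Ours is also constant and depends on the same five quantities. No lower bound on the batch size is needed, and empty batches are allowed. The complete proof is in appendix \ref{app:proof}.

\subsection{Comparison with the original proof}\label{sec:compare}

For $LB\eta\le1/2$, Appendix D.2 of \citet{giladi2023} arrives at
\begin{equation}\label{eq:old}
\tfrac12\,\E\|\nabla f(\bar\theta)\|^2\le\frac{\Delta}{\eta K}+L\eta\sigma^2,
\qquad\text{and takes}\qquad
\eta_0=\min\Bigl\{\frac{\sqrt\Delta}{\sigma\sqrt{LK}},\ \frac1{2LB}\Bigr\}.
\end{equation}
The factor $\tfrac12$ is missing from its next display. With that factor restored, the argument gives twice the right side of \eqref{eq:main}. Appendix \ref{app:step} shows that \eqref{eq:main} can fail at $\eta_0$, so any proof of the stated bound must change the step size. It also shows that \eqref{eq:old} follows from our argument without the cross-term estimate. Table \ref{tab} lists the differences.

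\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Original proof & This proof\\
\midrule
Auxiliary lemmas & two & one\\
Optional stopping theorem & cited twice & not used\\
Quadratic supermartingale & required & not used\\
Step size & minimum of two expressions & one expression\\
Constants obtained in \eqref{eq:main} & $4$ and $4$ & $2$ and $2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients and conclusions of the two proofs.} Both also telescope the smoothness inequality.}
\label{tab}
\end{table}

\section{Discussion}

\textbf{Summary.} Writing the batch size as a sum of indicators reduces the analysis of \textit{DropCompute} to one second-moment computation. The dependence between the batch size and the noise costs at most $\sqrt{2B}\,\sigma\|G_i\|$ per expected sample, and this is small enough to give the stated constants.

\textbf{Limitations.} As in the original analysis, the step size uses $L$, $\sigma$ and $\Delta$, and the batch sizes must be stopping times. The latter condition can fail if a worker discards a sample because that sample itself is slow. Appendix \ref{app:stop} shows that the bound can then be false.

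\textbf{Future directions.} We do not claim that the constants in \eqref{eq:main} are optimal. Finding the best ones would show how much is lost when the batch size depends on the data.

\begin{thebibliography}{99}

\bibitem[Abbaszadehpeivasti et al.(2022)]{abbas2022}
H.~Abbaszadehpeivasti, E.~de Klerk and M.~Zamani.
The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions.
\emph{Optimization Letters}, 2022. arXiv:2104.05468.

\bibitem[Chow et al.(1965)]{chow1965}
Y.~S. Chow, H.~Robbins and H.~Teicher.
Moments of randomly stopped sums.
\emph{Annals of Mathematical Statistics}, 36(3):789--799, 1965.

\bibitem[Chow and Teicher(1966)]{chow1966}
Y.~S. Chow and H.~Teicher.
On second moments of stopping rules.
\emph{Annals of Mathematical Statistics}, 37(2):388--392, 1966.

\bibitem[Dahan et al.(2026)]{dahan2026}
T.~Dahan, R.~Reshef, S.~Goldstein and K.~Y. Levy.
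Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum.
arXiv:2605.02043, 2026.

\bibitem[Dekel et al.(2012)]{dekel2012}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir and L.~Xiao.
Optimal distributed online prediction using mini-batches.
\emph{Journal of Machine Learning Research}, 13:165--202, 2012.

\bibitem[Ferdinand et al.(2019)]{ferdinand2019}
N.~Ferdinand, H.~Al-Lawati, S.~C. Draper and M.~Nokleby.
Anytime MiniBatch: Exploiting stragglers in online distributed optimization.
\emph{ICLR}, 2019. arXiv:2006.05752.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Giladi et al.(2023)]{giladi2023}
N.~Giladi, S.~Gottlieb, M.~Shkolnik, A.~Karnieli, R.~Banner, E.~Hoffer, K.~Y. Levy and D.~Soudry.
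DropCompute: simple and more robust distributed synchronous training via compute variance reduction.
\emph{NeurIPS}, 2023. arXiv:2306.10598.

\bibitem[Maranjyan et al.(2024)]{maranjyan2024}
A.~Maranjyan, O.~Shaikh Omar and P.~Richt\'arik.
MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times.
arXiv:2410.04285, 2024.

\bibitem[Wald(1944)]{wald1944}
A.~Wald.
On cumulative sums of random variables.
\emph{Annals of Mathematical Statistics}, 15(3):283--296, 1944.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Convergence with data-dependent batch size}\label{app:proof}

We derive Theorem \ref{thm} from one lemma (\ref{app:thm}) and then prove the lemma (\ref{app:lem}).

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

\textbf{Notation.} Write $\E_i=\E[\,\cdot\mid\F_{i,0}]$ and $m_i=\E_ib_i$. Set $\delta=L\Delta/K$ and $c=\sigma/\sqrt\delta$. Then $\eta=1/(L(B+c))$, and the right side of \eqref{eq:main} is $2\delta(B+c)$. By \eqref{eq:split}, Assumption \ref{ass} and induction, each $\theta_i$ is square integrable. Hence $f(\theta_i)$ and $\|G_i\|^2$ are integrable.

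\begin{lemma}\label{lem}
For every $i$,
\[
\E_iU_i=m_iG_i,\qquad
\E_i\|U_i\|^2\le m_i\Bigl(B\|G_i\|^2+\sqrt{2B}\,\sigma\|G_i\|+\sigma^2\Bigr).
\]
\end{lemma}

\textbf{One step.} Since $\sigma=c\sqrt\delta$ and $\sqrt{2B\delta}\,\|G_i\|\le\frac12\|G_i\|^2+B\delta$, the lemma gives
\[
\E_i\|U_i\|^2\le m_i\Bigl(\bigl(B+\tfrac c2\bigr)\|G_i\|^2+c\delta(B+c)\Bigr).
\]
By smoothness,
\begin{equation}\label{eq:descent}
f(\theta_i)-f(\theta_{i+1})\ge\eta\langle G_i,U_i\rangle-\tfrac12L\eta^2\|U_i\|^2 .
\end{equation}
Multiply by $2/(L\eta^2)=2L(B+c)^2$ and apply $\E_i$. The inner product contributes $2(B+c)m_i\|G_i\|^2$, so
\begin{equation}\label{eq:onestep}
2L(B+c)^2\,\E_i\bigl[f(\theta_i)-f(\theta_{i+1})\bigr]\ge m_i\Bigl(\bigl(B+\tfrac{3c}2\bigr)\|G_i\|^2-c\delta(B+c)\Bigr).
\end{equation}

\textbf{Final bound.} Take expectations in \eqref{eq:onestep} and sum over $i$. Every partial sum of $\E[f(\theta_i)-f(\theta_{i+1})]$ is at most $\Delta$. The two nonnegative series on the right are
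\[
\sum_i\E m_i=\E\sum_ib_i=K,\qquad
\sum_i\E\bigl[m_i\|G_i\|^2\bigr]=\E\sum_ib_i\|G_i\|^2=K\,\E\|\nabla f(\bar\theta)\|^2 .
\]
Dividing by $K$, we obtain
\[
\bigl(B+\tfrac{3c}2\bigr)\,\E\|\nabla f(\bar\theta)\|^2\le2\delta(B+c)^2+c\delta(B+c)=\bigl(B+\tfrac{3c}2\bigr)\cdot2\delta(B+c),
\]
which is \eqref{eq:main}. \qed

\subsection{Remaining proof}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem}]
Drop the subscript $i$ from the variables and put $p_s=\E_iI^s$, so that $m=\sum_{s=1}^Bp_s$. Each $\xi^j$ has conditional mean zero, so it is orthogonal to everything determined before slot $j$. This includes $\xi^s$ for $s<j$, which gives
\begin{equation}\label{eq:wald}
\E_iN^s=0,\qquad \E_i\|N^s\|^2=\sum_{j\le s}\E_i\|\xi^j\|^2\le\sigma^2\sum_{j\le s}p_j .
\end{equation}
It also includes $I^s$ for $s\le j$, which gives $\E_i[bN^B]=\sum_s\E_i[I^sN^{s-1}]$. Apply Cauchy--Schwarz to each of these expectations, then to the sum over $s$, and use $2\sum_{j<s}p_jp_s\le m^2$:
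\begin{equation}\label{eq:cross}
\bigl\|\E_i[bN^B]\bigr\|
\le\sigma\sum_{s=1}^B\Bigl(p_s\sum_{j<s}p_j\Bigr)^{1/2}
\le\sigma\Bigl(B\sum_{1\le j<s\le B}p_jp_s\Bigr)^{1/2}
\le\sigma m\sqrt{B/2}.
\end{equation}
Since $U=bG+N^B$ and $b^2\le Bb$, we conclude that $\E_iU=mG$ and
\[
\E_i\|U\|^2=\|G\|^2\,\E_ib^2+2\bigl\langle G,\E_i[bN^B]\bigr\rangle+\E_i\|N^B\|^2
\le m\Bigl(B\|G\|^2+\sqrt{2B}\,\sigma\|G\|+\sigma^2\Bigr).\qedhere
\]
\end{proof}

\section{Further discussion}

This appendix supports the remarks in the main text. The proof of Theorem \ref{thm} does not use it.

\subsection{The original step size}\label{app:step}

\textbf{The stated bound can fail at $\eta_0$.} Take $d=L=B=1$, $K=2$, $b_1=b_2=1$ and $\theta_1=0$. Use exact gradients of a function with
\[
f'(t)=\min\bigl\{0,\ \operatorname{dist}\bigl(t,\{0,\tfrac12\}\bigr)-1\bigr\}.
\]
This derivative is $1$-Lipschitz, nonpositive, and zero for $t\ge3/2$. Thus $3/2$ is a global minimizer, and
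\[
\Delta=-\int_0^{3/2}f'(t)\,dt=\frac7{16}+\frac12=\frac{15}{16}.
\]
Any $\sigma\ge0$ is a valid noise bound. Take $\sigma=1/25$, so that $\eta_0=1/2$. The gradients are evaluated at $0$ and $1/2$, where $f'=-1$. The left side of \eqref{eq:main} is therefore $1$, while the right side is $\frac{15}{16}+\frac2{25}\sqrt{15/32}<1$.

\textbf{What holds at every small step size.} Let $0<\eta<1/(LB)$ and put $a=1/(L\eta)-B>0$. By Cauchy--Schwarz and $b_i\le B$,
\[
\|U_i\|^2\le(B+a)\bigl(b_i\|G_i\|^2+\|N_i^B\|^2/a\bigr).
\]
With \eqref{eq:descent} and \eqref{eq:wald}, this gives $\E_i[f(\theta_i)-f(\theta_{i+1})]\ge\frac\eta2m_i(\|G_i\|^2-\sigma^2/a)$. Summing as before,
\[
\E\|\nabla f(\bar\theta)\|^2\le\frac{2\Delta}{\eta K}+\frac{L\eta\sigma^2}{1-LB\eta}.
\]
For $LB\eta\le1/2$ this implies the inequality in \eqref{eq:old}.

\subsection{The stopping-time condition}\label{app:stop}

Let $z$ be uniform on $\{-1,1\}$, with sample loss $(\theta-z)^2/2$, and take $B=1$ and $\theta_1=1$. Then $L=\sigma=1$ and $\Delta=1/2$. Suppose that $z=-1$ always overruns the deadline and is discarded, while $z=1$ always finishes. Every retained gradient vanishes at $\theta=1$, so the model never moves, whatever the step size. The left side of \eqref{eq:main} is $1$, and the right side is $1/K+\sqrt{2/K}<1$ for $K\ge4$. The stopping-time hypothesis of \citet{giladi2023} therefore cannot be omitted.

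\end{document}
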